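# Cube-root speed limits for the Boltzmann equation of a uniformly heated granular gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the connection of two non-equilibrium steady states of a granular gas by varying the intensity of its stochastic thermostat. In the first Sonine approximation, this connection can be completed in a finite time. We prove that it cannot be completed for the homogeneous Boltzmann equation of three-dimensional inelastic hard spheres. For every restitution coefficient $0<\alpha<1$ and every protocol, bounded or not, the $L^1$ distance to the target at time $t$ is at least $\exp[-C(1+t)^3]$. The obstruction is that the velocity tail stores the history of the driving, according to an explicit formula. We then obtain matching results for bounded driving and a linearly stable target, a property that is known for weak inelasticity. For a small but finite jump, the minimum time needed to bring the even moments of order up to $n$ within a fixed relative tolerance is asymptotic to $n^{1/3}$, in natural units. In linear response, the minimum time needed to reach a sufficiently small distance $\varepsilon$ lies between $1.14$ and $1.75$ times $[\ln(1/\varepsilon)]^{1/3}$.

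## I. Introduction

Grains lose energy when they collide. If they are also kicked by a white noise of intensity $\chi$, the gas has a non-equilibrium steady state (NESS) whose temperature is set by $\chi$. The velocity distribution of this state is not Gaussian. Van Noije and Ernst predicted that its tail decays as $\exp(-av^{3/2})$, with an explicit constant $a$ [1]. Existence of the NESS and the exponent $3/2$ were established in Refs. [2,3], and uniqueness and stability for weak inelasticity in Ref. [4].

Prados asked how quickly a time-dependent driving $\chi(t)$ can take the gas from one NESS to another [5]. This is a basic instance of the engineering of shortcuts far from equilibrium [6]. He worked in the first Sonine approximation, which keeps the temperature and the excess kurtosis, and found bang-bang connections of finite duration. Ruiz-Pino and Prados solved the same two-variable problem in linear response with bounded driving [7]. Its reachable states have recently been characterised [8].

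A NESS, however, is a whole distribution, and there is only one control. For harmonically trapped particles, the connection time increases with the number of variables to be steered [9]. It is therefore natural to ask whether the granular connection time stays finite when the truncation is removed and, if not, what replaces it. We know of no earlier answer for the kinetic equation.

Here we answer these questions in three dimensions. Finite-time connection is impossible, even with unlimited power, and an accuracy $\varepsilon$ costs a time of order at least $[\ln(1/\varepsilon)]^{1/3}$ (Theorem 2). With bounded driving, matching the even moments up to order $n$ costs at least $(1-o(1))n^{1/3}$. This value is attained for small jumps to a stable target (Theorem 3). In linear response around a stable target, the order $[\ln(1/\varepsilon)]^{1/3}$ is also attained, however tight the bounds on the driving are (Theorem 4). For comparison, exponential relaxation takes a time proportional to $\ln(1/\varepsilon)$.

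The model is defined in Sec. II. Section III derives the memory formula for the tail, and Sec. IV turns it into speed limits. Sections V and VI treat the moments and linear response, respectively. Section VII discusses the results and what remains open. Three technical lemmas are proved in the Appendices.

## II. The model

Consider smooth hard spheres of number density $n_0$, diameter $\sigma$ and restitution coefficient $0<\alpha<1$. Let $D$ be the velocity diffusion coefficient of the thermostat in the target state, and let $l=(\pi n_0\sigma^2)^{-1}$. We measure time in units of $(l^2/D)^{1/3}$ and velocity in units of $(lD)^{1/3}$. Then

$$\partial_t f=Q(f,f)+\chi(t)\Delta f, \tag{1}$$

and the target driving is $\chi=1$. With $\mathbf u=\mathbf v-\mathbf v_*$, $u=|\mathbf u|$ and $v=|\mathbf v|$, the collision operator is defined by

$$\int Q(f,g)\psi=\iint f(\mathbf v)g(\mathbf v_*)\,u\,[\langle\psi(\mathbf v')\rangle-\psi(\mathbf v)]. \tag{2}$$

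The brackets denote the uniform average over the unit vector $\mathbf e$ in

$$\mathbf v'=\mathbf c+\rho\mathbf e,\qquad \mathbf v_*'=\mathbf c_*-\rho\mathbf e,$$

where $\beta=(1+\alpha)/2$, $\rho=\beta u/2$, $\mathbf c=\mathbf v-\beta\mathbf u/2$ and $\mathbf c_*=\mathbf v_*+\beta\mathbf u/2$.

We split $Q(f,g)=Q^+(f,g)-\nu_gf$, with $\nu_g=|\cdot|*g$. If $g$ is a probability density of zero mean, with moments $m_k=\int gv^k$, Jensen's inequality and the triangle inequality give

$$v\le\nu_g\le\min\{v+m_1,\ (v^2+m_2)^{1/2}\}. \tag{3}$$

For each constant $\chi>0$, Eq. (1) has a steady probability density of zero mean in the Schwartz class [2]. Let $F$ be one for $\chi=1$, and $F_{\rm i}$ one for $\chi=\chi_{\rm i}>0$.

A *protocol* is a locally integrable function $\chi\ge0$, with $\chi=\chi_{\rm i}$ and $f=F_{\rm i}$ for $t\le0$. It is *bounded* if $\chi_{\min}\le\chi\le\chi_{\max}$ for $t>0$, where $0\le\chi_{\min}<1<\chi_{\max}$ are fixed. Our lower bounds apply to every weak solution that consists of probability densities of zero mean, is continuous in $L^1$, and has locally bounded moments of all orders.

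A state reached at time $t$ can also be reached at any later time, by first waiting with $\chi=\chi_{\rm i}$. When proving lower bounds we enlarge the allowed interval to contain $\chi_{\rm i}$, so that this is permitted.

The letters $C,c$ denote positive constants that may change from line to line. We write

$$\|h\|_a=\int|h|\,e^{av^{3/2}},\qquad R=(v^2+v_*^2)^{1/2},\qquad e_n(x)=(1+x/n)^n.$$

We shall need a simple version of the angular averaging inequality of Ref. [3].

**Lemma 1.** *If $\psi\ge0$ is non-decreasing, then*

$$\langle\psi(v')\rangle\le4\int_0^1\psi(xR)\,dx. \tag{4}$$

*If $S\ge0$ is convex, $S(0)=0$ and $S(v)/v^2$ is non-increasing, then $\omega=e_n(S)$ satisfies*

$$\langle\omega(v')\rangle\le e^K+\frac8K\,\omega(v)\omega(v_*),\qquad 0<K\le n. \tag{5}$$

*Both bounds also hold for $v_*'$.*

*Proof.* The variable $v'^2$ is uniform on $[(|\mathbf c|-\rho)^2,(|\mathbf c|+\rho)^2]$. The upper end is at most $R^2$, because collisions do not create energy. Both $\mathbf v$ and $(1-\beta)\mathbf v+\beta\mathbf v_*$ are possible values of $\mathbf v'$, and $\beta>1/2$, so the lower end is at most $R^2/2$. Comparison with the uniform law on $[R^2/2,R^2]$ gives Eq. (4).

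Let $y=S(R)$, so that $y\le S(v)+S(v_*)$. If $y\le K$, then $\omega(v')\le e^K$. Otherwise, $S(xR)\le xy$ and Eq. (4) give the bound $4(y^{-1}+n^{-1})e_n(y)$. We conclude with $e_n(x+x')\le e_n(x)e_n(x')$. ∎

The linearised operator is

$$Lh=\Delta h+Q(h,F)+Q(F,h).$$

Let $X$ be the space of isotropic functions with finite norm $\|h\|_X=\|e^vh\|_{L^2}$, and $X_0$ its subspace of zero mass. Our constructions of protocols, and the results in linear response, use the following hypothesis.

**(S)** *$F$ is isotropic, and $L$ has no eigenvalue with non-negative real part in $X_0$.*

By Theorem 1.3(i),(iii) of Ref. [4], there is $\alpha_*<1$ with the following property. For $\alpha_*\le\alpha<1$, the NESS is unique, and the spectrum of $L$ on functions of zero mass and momentum in $L^1(e^{\sqrt v})$ lies in the open left half-plane. Thus (S) holds in that range.

## III. Memory of the driving in the velocity tail

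Define

$$M(t,p)=\int f(t,\mathbf v)e^{pv}d\mathbf v,\qquad \Lambda(t,p)=\int_0^p\chi(t-s)(p-s)^2ds.$$

**Theorem 1.** *Suppose that the integral of $\chi$ over every unit interval before time $t$ is at most $Y$, with $Y\ge1$. For all $\eta>0$ and $p\ge0$,*

$$\Lambda(t,p)-C\sqrt Y\,p\le\ln M(t,p)\le\Lambda(t,(1+\eta)p)+C_\eta Yp^2+2, \tag{6}$$

*where $C$ depends only on $\alpha$, and $C_\eta$ only on $\alpha$ and $\eta$. In particular, uniformly in $t$ and over bounded protocols,*

$$\ln M(t,p)=\Lambda(t,p)+o(p^3),\qquad p\to\infty. \tag{7}$$

Since $\partial_p^3\Lambda=2\chi(t-p)$, the part of the tail probed by $e^{pv}$ records the driving applied a time $p$ earlier.

*Proof.* The energy balance and Jensen's inequality give

$$\dot m_2=6\chi-\frac{1-\alpha^2}8\iint ff_*u^3\le6\chi-\frac{1-\alpha^2}8m_2^{3/2}\le6\chi+C-m_2.$$

Integrating from $-\infty$, we get $m_1\le m_2^{1/2}\le C\sqrt Y$ up to time $t$.

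For the upper bound we use a continuity argument for truncated exponentials, in the spirit of Ref. [10], with a weight adapted to the protocol. Put $\theta=1/(1+\eta)$ and $s_0=t-p/\theta$. For $s_0\le s\le t$, and a constant $B$ chosen below, define

$$S(s,v)=\max_{0\le z\le s-s_0}\,[zv-\Lambda(s,z)-Bz^2].$$

This function is convex in $v$, and $0\le S\le v^2/(4B)$. The maximiser is $z=\partial_vS$. It vanishes at $v=0$ and is $(2B)^{-1}$-Lipschitz in $v$, so $\Delta S\le3/(2B)$. For $\lambda\ge1$ we have $\Lambda(s,\lambda z)\ge\lambda^2\Lambda(s,z)$, and hence $S(s,\lambda v)\le\lambda^2S(s,v)$. Thus Lemma 1 applies to $\theta S$.

Write $z=s-q$, so that $\Lambda(s,z)=\int_q^s\chi(\tau)(\tau-q)^2d\tau$. Differentiating at the fixed maximising $q$ shows that, almost everywhere,

$$\partial_sS=v-\chi z^2-2Bz\le v-\chi(\partial_vS)^2.$$

Let $\omega=e_n(\theta S)$, which grows polynomially. Since $0\le e_n''\le e_n'\le e_n$,

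$$(\partial_s+\chi\Delta)\omega\le\left(\theta v+\frac{3\chi}{2B}\right)\omega.$$

Set $N=\int f\omega$, $N_1=\int fv\omega$, $\epsilon=1-\theta$ and $K=96/\epsilon$, and take $n\ge K$. Equations (3) and (5) give

$$\dot N\le\frac{3\chi}{2B}N-\epsilon N_1+2e^Km_1+\frac{16}KNN_1.$$

Also $N_1\ge\sqrt B\,(N-3/2)$, because $\omega\le3/2$ for $v\le\sqrt B$. Choose $B$ proportional to $Y$ and so large that $B\ge9Y$ and $\epsilon\sqrt B\ge\max\{2,\,8e^K\sup m_1\}$. As long as $N\le3$,

$$\dot N\le\frac{9\chi}{2B}-\frac{\epsilon\sqrt B}2(N-2).$$

Since $N(s_0)=1$, it follows that

$$N(s)-2\le\frac9{2B}\int_{s_0}^se^{-(s-\tau)}\chi(\tau)\,d\tau<1.$$

Hence $N$ never reaches 3. Letting $n\to\infty$ and taking $z=p/\theta$ in the definition of $S(t,v)$ proves the upper bound.

Exponential test functions are now admissible. Use $e^{zv}$ with $z=s-t+p$, for $t-p\le s\le t$. Discard the gain term, and use $\Delta e^{zv}\ge z^2e^{zv}$ and $\nu_f\le v+m_1$. This gives

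$$\frac d{ds}\ln M(s,z)\ge\chi(s)z^2-m_1(s),$$

and integration proves the lower bound. ∎

Taking $\chi\equiv1$, we find for the target

$$\ln M_F(p)=p^3/3+o(p^3), \tag{8}$$

in agreement with Ref. [1]. Chernoff's inequality and Eq. (7) also give

$$\sup_t\|f(t)\|_a<\infty\quad\text{for}\quad a<\tfrac23(\sup\chi)^{-1/2}. \tag{9}$$

In particular, $\|F\|_a<\infty$ for all $a<2/3$.

## IV. Speed limits for the non-linear equation

**Theorem 2.** *Let $0<\alpha<1$ and $\chi_{\rm i}\ne1$.*

*(a) There is $C=C(\alpha,\chi_{\rm i})$ such that, for every protocol and every $t\ge0$,*

$$\|f(t)-F\|_{L^1}\ge\exp[-C(1+t)^3].$$

*(b) Uniformly over bounded protocols, as $t\to\infty$,*

$$\|f(t)-F\|_{L^1}\ge\exp[-(\tfrac23+o(1))t^3].$$

Both parts use the following inequality, obtained by splitting the integrals at a speed $V$. For $p'>p$,

$$|M(t,p)-M_F(p)|\le e^{pV}\|f(t)-F\|_{L^1}+e^{-(p'-p)V}[M(t,p')+M_F(p')]. \tag{10}$$

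### A. Unlimited driving

By inserting a waiting time, we may assume that $t$ is large. Let $A\ge1$ be a large constant. There are two cases.

*Case 1: $\int_0^t\chi\ge At$.* We show that too many fast particles are left at time $t$. The first step is the bound

$$u\,\mathrm{Prob}(v'<V)\le8V. \tag{11}$$

If $\rho\le2V$, this follows from $u\le4\rho$. If $\rho>2V$ and the probability is not zero, then $|\mathbf c|>\rho/2$. The probability is then at most $V^2/(4\rho|\mathbf c|)\le V^2/(2\rho^2)$, which again gives Eq. (11).

Consequently, if $0\le\phi\le1$ and $\phi=1$ for $v\ge V$, then

$$\int Q(f,f)\phi\ge-8V\int f\phi,$$

however hot the gas is. Take $V=At^2$ and

$$\phi(s,v)=\exp\left[-\frac{(V-v)_+^2}{4d(s)}\right],\qquad d(s)=1+\int_s^t\chi.$$

Direct differentiation gives $(\partial_s+\chi\Delta)\phi\ge-\chi\phi/(2d)$. Integrating from a time at which $d=1+At$, we obtain

$$\int f(t)\phi(t)\ge(1+At)^{-1/2}e^{-8Vt-V^2/(4At)}\ge e^{-9At^3}.$$

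On the other hand, Eq. (9) gives $\int F\phi(t)\le C\exp(-cA^{3/2}t^3)$. We fix $A$ so large that this is at most half the preceding bound. Then $\|f(t)-F\|_{L^1}\ge\frac12e^{-9At^3}$.

*Case 2: $\int_0^t\chi<At$.* Theorem 1 applies with $Y=2At$, and for $p\ge t$

$$\chi_{\rm i}(p-t)^3/3\le\Lambda(t,p)\le\chi_{\rm i}p^3/3+Atp^2.$$

Put $p=Kt$. Choose $\eta$ small, then $K$ large, and then $t$ large. This makes $p^{-3}\ln M(t,p)$ as close to $\chi_{\rm i}/3$ as we wish, uniformly in the protocol. Since $\chi_{\rm i}\ne1$, Eq. (8) implies $|M(t,p)-M_F(p)|\ge2$.

Moreover, $M(t,2p)+M_F(2p)\le e^{Cp^3}$. Equation (10), with $p'=2p$ and $V=Cp^2$, now gives $\|f(t)-F\|_{L^1}\ge e^{-Cp^3}$. This proves (a). ∎

### B. Bounded driving

Consider a sequence of bounded protocols with final times $t\to\infty$. Along a subsequence, $\chi(t(1-s))$ converges weak-$*$ to a bounded function $\bar\chi(s)$, equal to $\chi_{\rm i}$ for $s>1$. By Eq. (7),

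$$t^{-3}\ln M(t,xt)\to\ell(x)=\int_0^x\bar\chi(s)(x-s)^2ds. \tag{12}$$

The corresponding limit for $F$ is $\ell_F(x)=x^3/3$. Let $[0,x_0]$ be the largest interval of this form on which $\ell=\ell_F$. Both functions are continuously differentiable, and $\ell'''=2\chi_{\rm i}\ne2$ for $x>1$. Therefore

$$0\le x_0\le1,\qquad \ell'(x_0)=\ell_F'(x_0)=x_0^2. \tag{13}$$

If (b) failed, such a sequence would satisfy $\|f(t)-F\|_{L^1}\le e^{-2y^3t^3/3}$ for some $y>1$. Since $x_0<y$, we can choose $z>x_0^2$ with $x_0z-2y^3/3<x_0^3/3$. For all $x'>x>x_0$ sufficiently close to $x_0$, we then have

$$xz-2y^3/3<\ell_F(x),\qquad \max\{\ell',\ell_F'\}<z\ \text{ on }[x,x'].$$

Apply Eq. (10) with $p=xt$, $p'=x't$ and $V=zt^2$. Its right-hand side is $o(M(t,p)+M_F(p))$, so $\ell(x)=\ell_F(x)$. This contradicts the maximality of $x_0$ and proves (b). ∎

## V. Minimum connection time for the moments

Fix a tolerance $q>1$. Let $t_n$ be the infimum of the times at which some bounded protocol achieves

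$$q^{-1}\le m_k(t)/m_k^F\le q\quad\text{for all even }k\le n, \tag{14}$$

where $m_k^F=\int Fv^k$. Exact matching of the temperature and the Sonine cumulants $a_2,\dots,a_N$ implies Eq. (14) with $n=2N$.

**Theorem 3.** *Let $0<\alpha<1$ and $\chi_{\rm i}\ne1$. Then $\liminf_{n\to\infty}t_n/n^{1/3}\ge1$.*

*Assume in addition that (S) holds, that $\chi_{\rm i}$ is sufficiently close to 1, and that $F_{\rm i}$ is the rescaled target $\chi_{\rm i}^{-1}F(\chi_{\rm i}^{-1/3}\mathbf v)$. Then the sudden change to $\chi=1$ achieves Eq. (14) in a time $n^{1/3}+O(1)$. Consequently,*

$$\lim_{n\to\infty}t_n/n^{1/3}=1.$$

The assumption on $F_{\rm i}$ is automatic when the NESS is unique.

### A. Lower bound

Suppose that Eq. (14) holds along a sequence with $n=y^3t^3\to\infty$ and $y>1$, after inserting waiting times if necessary. We use Eqs. (12) and (13).

The series $\sum_{k\ \rm even}m_kp^k/k!$ lies between $M/2$ and $M$. At $p=xt$, its terms with $k>n$ add up to at most $(x/x')^nM(t,x't)$, for any $x'>x$. For $x'>x>x_0$ close to $x_0$, we have $z\ell'(z)<y^3$ on $[x,x']$. Hence

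$$\ell(x')-y^3\ln(x'/x)<\ell(x),$$

and those terms are negligible. The same is true for $F$. The remaining sums agree within a factor $q$, so $\ell(x)=\ell_F(x)$. Again this contradicts the maximality of $x_0$. ∎

### B. Transport along the tail

The other direction requires more precision than Eq. (7). Define

$$w_p=\frac{\sinh(pv)}v,\qquad [h]_p=\int hw_p,\qquad W(p)=[F]_p.$$

Then $\Delta w_p=p^2w_p$. Since $ce^{(p-1)v}\le w_p\le pe^{pv}$ for $p\ge1$, Eq. (8) gives $\ln W\sim p^3/3$. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *There are $a\in(0,2/3)$ and $p_*\geq 2$ with the following properties. For $p\ge p_*$,*

$$\frac{W'}W=p^2+\frac\gamma p+O(p^{-2}),\qquad [\,|\Delta F|\,]_p\le Cp^2W, \tag{15}$$

*where $\gamma=2/[\beta(2-\beta)]$.*

*Let $G(s)$ be probability densities of zero mean, with $\|G(s)\|_a$ bounded. Let $h$ have zero mass and bounded norm $\|h(s)\|_a$, and solve $\partial_sh=\Delta h+Q(h,G)+Q(G,h)$. Put $Z=[h]_p/W$ and $\bar Z=[\,|h|\,]_p/W$. For $p\ge p_*$, both $|(\partial_s+\partial_p)Z|$ and $(\partial_s+\partial_p)\bar Z$ are at most*

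$$Cp^{-2}\bar Z+C\left(1+\frac{[G]_p}W\right)\|h\|_a. \tag{16}$$

**Lemma 3.** *Assume (S), and consider $\mathcal A=-L$ on $X_0$.*

*(i) The resolvent is compact, and $e^{sL}$ is an exponentially decaying analytic semigroup. The eigenvalues of $\mathcal A$ satisfy $\operatorname{Re}\lambda\ge\lambda_0>0$. The number with $\operatorname{Re}\lambda<x$, counted with algebraic multiplicity, is asymptotic to $2x^{3/2}/(3\pi)$.*

*(ii) There is $C_1$ such that the resolvent norm is at most 1 when $\operatorname{Re}\lambda$ is large and $|\operatorname{Im}\lambda|\ge C_1\sqrt{\operatorname{Re}\lambda}$. For each large $x$, there is a vertical line $\operatorname{Re}\lambda=x+O(\sqrt x)$ on which it is at most $e^{Cx}$.*

*(iii) For $0<a<2/3$, we have $\|e^{sL}\Delta F\|_a\le Ce^{-cs}$.*

*(iv) Let $0<a<2/3$, let $\chi_{\rm i}$ be sufficiently close to 1, and let $F_{\rm i}$ be the rescaled target. After a sudden change to $\chi=1$, we have $\|f(s)-F\|_a\le Ce^{-cs}$.*

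### C. The sudden change attains the bound

After the change, $h=f-F$ solves the equation in Lemma 2 with $G=F+h/2$. In this case $[G]_p/W\le1+\bar Z$.

For $p_*\le p\le t$, integrate the bound (16) along the segment from $(t-p+p_*,p_*)$ to $(t,p)$. By Lemma 3(iv), the coefficient of $\bar Z$ has a bounded integral. The initial value and the integrated source are both $O(e^{-c(t-p)})$. Therefore

$$\bar Z(t,p)\le Ce^{-c(t-p)}. \tag{17}$$

It remains to pass to moments. Equation (15) gives $W(p\pm p^{-1/2})\le Ce^{\pm p^{3/2}}W(p)$. Also $w_{p\pm z}\ge\frac12e^{\pm zv}w_p$ for $0\le z\le p/2$. Thus $\exp(|v-p^2|/\sqrt p)$ has bounded mean under the probability density $Fw_p/W$. At least half of this probability lies in a window $|v-p^2|\le C\sqrt p$.

Take $p=(k+1)^{1/3}$, with $k$ large. On that window, $v^k/w_p=v^{p^3}/\sinh(pv)$ is within a constant factor of its supremum. Indeed, $p^3\ln v-pv$ has its maximum at $v=p^2$, and its second derivative on the window is $O(1/p)$. Hence $m_k^F\ge cW\sup_v(v^k/w_p)$, and

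$$\left|\frac{m_k(t)}{m_k^F}-1\right|\le C\bar Z(t,p)\le Ce^{-c[t-(k+1)^{1/3}]}$$

for $t\ge(k+1)^{1/3}$. The finitely many remaining values of $k$ are covered by Lemma 3(iv). This completes the proof of Theorem 3. ∎

## VI. Minimum connection time in linear response

We now take up the problem of Ref. [7] without truncation. Write $\chi=1+\delta\chi$ and linearise Eq. (1) around $F$:

$$\partial_th=Lh+\delta\chi(t)\,b,\qquad h(0)=\delta\chi_{\rm i}\,g.$$

Here $b=\Delta F$, and $g=-\frac13\nabla\cdot(\mathbf vF)$ is the derivative of the rescaled NESS with respect to $\chi$. Thus $Lg=-b$.

Fix $\delta\chi_{\rm i}\ne0$ and bounds $\delta\chi_{\min}<0<\delta\chi_{\max}$. Let $E(t)$ be the infimum of $\|h(t)\|_{L^1}$ over measurable controls within these bounds, and let $t_{\rm f}(\varepsilon)=\inf\{t:E(t)\le\varepsilon\}$.

**Theorem 4.** *Assume (S), and put*

$$\kappa=\frac{\pi^4}{3\,\Gamma(1/4)^4}=0.1879\ldots$$

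*As $t\to\infty$,*

$$\exp[-(\tfrac23+o(1))t^3]\le E(t)\le\exp[-(\kappa-o(1))t^3]. \tag{18}$$

*For all sufficiently small $\varepsilon$,*

$$1.14\,[\ln(1/\varepsilon)]^{1/3}\le t_{\rm f}(\varepsilon)\le1.75\,[\ln(1/\varepsilon)]^{1/3}. \tag{19}$$

### A. Lower bound

Duhamel's formula can be written as

$$h(t)=\delta\chi_{\rm i}\,g+\int_0^t[\delta\chi(t-s)-\delta\chi_{\rm i}]\,e^{sL}b\,ds.$$

Since $g=\int_0^\infty e^{sL}b\,ds$, Lemma 3(iii) bounds $\|h(t)\|_a$ for every $a<2/3$, uniformly in $t$ and in the control.

Apply Lemma 2 to $e^{sL}b$, with $G=F$, along a line $p=p_0+s$ with $p_0\ge p_*$. Initially $Z=p_0^2$ and $\bar Z\le Cp_0^2$. The bound (16) first gives $\bar Z\le Cp_0^2$ on the whole line, and then $Z=p_0^2+O(p_0)$.

Integration by parts gives $[g]_p=(pW'-W)/3=(p^3/3+O(1))W$. Therefore, for $p\ge t+p_*$,

$$\frac{[h(t)]_p}{W(p)}=\frac{\delta\chi_{\rm i}}3p^3+\int_0^t[\delta\chi(t-s)-\delta\chi_{\rm i}](p-s)^2ds+O(1+tp). \tag{20}$$

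The integral is a quadratic polynomial in $p$, so it cannot cancel the cubic term. More precisely, fix $\eta>0$ and take the third difference of Eq. (20) at the points $p=t+j\eta t/4$, $j=1,\dots,4$. The result is $2\delta\chi_{\rm i}(\eta t/4)^3+O(t^2)$. For large $t$, one of these points therefore satisfies $|[h(t)]_p|\ge2W(p)$.

Choose $a<2/3$ such that $\sup_{x\ge1+\eta}(x-ax^{3/2})<1/3$. The speeds $v>(1+\eta)p^2$ then contribute $o(W)$ to $[h(t)]_p$. It follows that

$$\|h(t)\|_{L^1}\ge p^{-1}e^{-(1+\eta)p^3}W(p)=\exp[-(\tfrac23+\eta+o(1))p^3].$$

As $p\le(1+\eta)t$ and $\eta$ is arbitrary, the lower bound in Eq. (18) follows. Inserting a waiting time shows also that $E$ is bounded away from zero on bounded time intervals.

### B. A protocol with superexponential accuracy

We use the moment method [11] to cancel a number of modes of order $t^3$. The following lemma, proved in Appendix C, gives a sufficient time for such a cancellation.

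**Lemma 4.** *Let $\mathcal Z$ be a finite multiset in $\operatorname{Re}\lambda>x>0$, invariant under complex conjugation. Put*

$$\Theta=\sum_{\lambda\in\mathcal Z}\frac2{\operatorname{Re}\lambda-x}.$$

*If $e^{-x(T-\Theta)}\le1/2$, there is a real function $U$ on $[0,T]$ such that*

$$\Phi(z)=e^{-Tz}+z\int_0^TU(s)e^{-sz}ds$$

*vanishes on $\mathcal Z$, with multiplicities, and*

$$\|U\|_\infty\le2\Big(x^{-1}\sum_{\lambda\in\mathcal Z}\operatorname{Re}\lambda\Big)^{1/2}e^{-x(T-\Theta)}.$$

We place zeros at all the slow eigenvalues, and add further zeros to suppress the faster ones. This is the constrained equilibrium construction familiar from the superlinear convergence of conjugate gradients [12]. In our case the density of zeros is explicit. Let

$$I=\int_0^1\frac{\sqrt s\,ds}{\sqrt{1-s^2}}=\frac{(2\pi)^{3/2}}{\Gamma(1/4)^2},\qquad y_0=\frac{I^2}4,$$

and define

$$\mu(y)=\frac1{\pi I}\int_0^{\min(y,y_0)}\frac{\sqrt s\,ds}{\sqrt{y^2-s^2}}.$$

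For $y\le y_0$, this equals $\sqrt y/\pi$, the eigenvalue density in Lemma 3(i). For large $y$ it is $O(1/y)$.

We use the integrals

$$\int_s^\infty\frac{dy}{y\sqrt{y^2-s^2}}=\frac\pi{2s},\qquad \int_s^\infty\ln\left|\frac{\zeta+y}{\zeta-y}\right|\frac{dy}{\sqrt{y^2-s^2}}=\frac{\pi^2}2\quad(\zeta\ge s).$$

To check the second, note that its left-hand side vanishes at $\zeta=0$. Its derivative is the principal value of $\int_0^\infty2\,dw/(w^2+s^2-\zeta^2)$, which equals $\pi/\sqrt{s^2-\zeta^2}$ for $\zeta<s$ and zero for $\zeta>s$. Integrating both identities in $s$ gives

$$2\int_0^\infty\frac{\mu(y)}y\,dy=1,\qquad \int_0^\infty\ln\left|\frac{\zeta+y}{\zeta-y}\right|\mu(y)\,dy=\frac{\pi I^2}{24}=\kappa\quad(\zeta\ge y_0). \tag{21}$$

Fix a small $\eta>0$. Choose $y_1>y_0$ so that the last integral, restricted to $[0,y_1]$, is at least $\kappa-\eta$ for all $y_0\le\zeta\le1/\eta$.

Let $\tau$ be large, and take a line $\operatorname{Re}\lambda=x_\tau=y_0\tau^2+O(\tau)$ from Lemma 3(ii). The multiset $\mathcal Z$ has two parts:

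- all eigenvalues of $\mathcal A$ to the left of this line, with algebraic multiplicities;
- points $\tau^2z_j$, with $z_j\in[y_0,y_1]$ chosen so that $\tau^{-3}\sum_j\delta_{z_j}$ converges weakly to $\mu(y)dy$ on that interval.

By Lemma 3, $\tau^{-3}\sum_{\mathcal Z}\delta_{\lambda/\tau^2}$ converges weakly to $\mu(y)dy$ on $[0,y_1]$. Summation by parts and Eq. (21) give

$$2\sum_{\mathcal Z}(\operatorname{Re}\lambda)^{-1}\le(1+o(1))\tau.$$

Apply Lemma 4 with $x=\eta\lambda_0/4$ and $T=(1+\eta)\tau$. For large $\tau$ we have $\Theta\le(1+\eta/2)\tau$ and $\sum\operatorname{Re}\lambda=O(\tau^5)$, so $\|U\|_\infty\to0$. Hence the control

$$\delta\chi(s)=\begin{cases}\delta\chi_{\rm i}\,U(T-s),&0<s\le T,\\0,&s>T\end{cases} \tag{22}$$

respects the bounds. At time $t=(1+2\eta)\tau$, it produces

$$h(t)=\delta\chi_{\rm i}\,e^{-\eta\tau\mathcal A}\Phi(\mathcal A)g.$$

To estimate this state, introduce the Blaschke product

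$$\mathcal B(z)=\prod_{\lambda\in\mathcal Z}\frac{z-\lambda}{z+\bar\lambda}. \tag{23}$$

In the right half-plane, $\Phi(z)/(1+z)$ is bounded by $1+T$ and vanishes on $\mathcal Z$. The maximum principle gives

$$|\Phi(z)|\le(1+T)\,|1+z|\,|\mathcal B(z)|.$$

The operator $\Phi(\mathcal A)$ annihilates the spectral subspace to the left of $x_\tau$. Thus

$$h(t)=\frac{\delta\chi_{\rm i}}{2\pi i}\int_{\mathcal C}e^{-\eta\tau z}\Phi(z)(z-\mathcal A)^{-1}g\,dz,$$

where $\mathcal C$ is the boundary of $\{\operatorname{Re}z>x_\tau,\ |\operatorname{Im}z|<C_1\sqrt{\operatorname{Re}z}\}$. On $\mathcal C$, the resolvent norm is at most $e^{C\tau^2}$.

Since $|\mathcal B|\le1$, the part of $\mathcal C$ with $\operatorname{Re}z\ge\tau^2/\eta$ contributes at most $\exp[-(1-o(1))\tau^3]$. On the remaining part, every limit point of $z/\tau^2$ is a real number $\zeta\in[y_0,1/\eta]$. The kernel $\ln|(z+\bar\lambda)/(z-\lambda)|$ is scale invariant, non-negative and lower semicontinuous. Weak convergence of the zeros and the choice of $y_1$ therefore give

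$$|\mathcal B(z)|\le\exp[-(\kappa-\eta-o(1))\tau^3],$$

uniformly on that part. We conclude that

$$\|h(t)\|_{L^1}\le C\|h(t)\|_X\le\exp[-(\kappa-\eta-o(1))\tau^3].$$

Since $\eta$ is arbitrary, Eq. (18) is proved. Equation (19) follows from $(3/2)^{1/3}>1.14$ and $\kappa^{-1/3}<1.75$. ∎

## VII. Discussion

The finite connection times of Refs. [5,7] belong to the truncated description. For the kinetic equation, the tail retains the past driving, and a time of order $\sqrt V$ is needed to replace this record up to speed $V$. After a time $t$, the unconverted particles have speeds of order $t^2$ or larger, and a total probability $\exp[-O(t^3)]$. They dominate the moments of order $t^3$ and above. This is the origin of both cube-root laws. It does not affect the usefulness of the Sonine approximation for the temperature and the kurtosis.

The two ways of measuring the connection lead to different strategies. For the relative accuracy of high moments, no bounded protocol improves on a sudden change at leading order, under the assumptions of Theorem 3. For the distance between distributions in linear response, the exponentially small modulation (22) gives an error $\exp(-ct^3)$. In the units of Sec. II, the leading constants in Theorems 3 and 4 depend neither on $\alpha$ nor on the bounds of the driving. We have not estimated how large $n$ or $1/\varepsilon$ must be for these asymptotic regimes to set in.

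Two questions remain open. Theorem 4 fixes the exponent 3, but leaves its coefficient between $\kappa$ and $2/3$. Also, the accuracy $\exp(-ct^3)$ has been attained only in linear response. Attaining it for a finite jump would require control of the modes generated by the quadratic collision term.

## Appendix A: Transport estimate for the tail

We prove Lemma 2. The mean value formula for solutions of $\Delta w=p^2w$ gives

$$J_p\equiv u\,\langle w_p(\mathbf v')+w_p(\mathbf v_*')\rangle=\frac{2\sinh(p\rho)}{\beta p}\,[w_p(\mathbf c)+w_p(\mathbf c_*)]. \tag{A1}$$

This expression is symmetric in the two particles. From Eq. (4), $u\le\sqrt2R$ and $\int_0^z(\sinh x)\,dx/x\le C(\sinh z)/z$, we obtain

$$J_p\le Cp^{-1}w_p(R). \tag{A2}$$

We claim that, for large $p$, $v\ge3p^2/4$ and $v_*\le v$,

$$\left|J_p-\frac\gamma pw_p(v)\right|\le Cp^{-2}w_p(v)\,e^{0.6v_*^{3/2}}. \tag{A3}$$

In this region,

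$$p(R-v)\le\frac{pv_*^2}{2v}\le\min\left\{\frac{v_*^{3/2}}{\sqrt3},\ \frac{v_*^2}p\right\}.$$

If $v_*\ge\sqrt p$, the claim follows from Eq. (A2), since $w_p(R)\le2e^{p(R-v)}w_p(v)$ and $1/\sqrt3<0.6$.

If $v_*<\sqrt p$, we use $v\le|\mathbf c|+\rho\le R$ and $|\mathbf c|=(1-\beta/2)v+O(v_*)$. They give

$$\sinh(p\rho)\,w_p(\mathbf c)=\frac{w_p(v)}{2-\beta}\left[1+O\left(\frac{1+v_*^2}p\right)\right].$$

The other term in Eq. (A1) is exponentially smaller, because $|\mathbf c_*|+\rho\le\beta v+v_*$ and $\beta<1$. This proves Eq. (A3).

Next, for $x,y\ge0$ and $z=(x^2+y^2)^{1/2}$,

$$z-\tfrac23(x^{3/2}+y^{3/2})\le z-\tfrac23z^{3/2}\le\tfrac13,$$

with equality throughout only at $(1,0)$ and $(0,1)$. We can therefore fix $a\in(0.6,2/3)$ such that $z-a(x^{3/2}+y^{3/2})<1/3$ on $[0,3/4]^2$. Since $\ln W\sim p^3/3$, for large $p$ we have

$$pe^{pR}\le e^{-cp^3}W\,e^{a(v^{3/2}+v_*^{3/2})}\qquad(v,v_*\le3p^2/4). \tag{A4}$$

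Put $\mathcal R=p^{-2}[\,|h|\,]_p+e^{-cp^3}W\|h\|_a$. Use Eq. (A3) when the larger speed exceeds $3p^2/4$, and Eqs. (A2) and (A4) otherwise. The mass of $G$ beyond $3p^2/4$ is $O(p^{-2})$, so

$$\iint_{v\ge v_*}hG_*J_p=\frac\gamma p[h]_p+O(\mathcal R), \tag{A5}$$

$$\iint_{v\le v_*}|h|G_*J_p\le C(W+[G]_p)\|h\|_a. \tag{A6}$$

For the loss term, $\partial_pw_p=vw_p+e^{-pv}$, and Eq. (3) gives $0\le\nu_G-v\le C/(1+v)$. Hence

$$[\nu_Gh]_p=\partial_p[h]_p+O(\mathcal R). \tag{A7}$$

These three estimates do not require $h$ to have zero mass.

Take $h=G=F$. By the symmetry of $J_p$, the stationary equation reads

$$0=p^2W-[\nu_FF]_p+\iint_{v\ge v_*}FF_*J_p.$$

Equations (A5) and (A7) give the first part of Eq. (15). The second part follows from $|\Delta F|\le Q^+(F,F)+\nu_FF$.

Finally, let $h$ be as in the lemma. Its mass is zero, so $|\nu_h|\le\int v|h|\le C\|h\|_a$. Testing its equation against $w_p$ gives

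$$(\partial_s+\partial_p)[h]_p=\left(p^2+\frac\gamma p\right)[h]_p+O\big(p^{-2}[\,|h|\,]_p+(W+[G]_p)\|h\|_a\big).$$

Kato's inequality, $\operatorname{sgn}(h)\Delta h\le\Delta|h|$, gives the corresponding upper bound with $|h|$ in place of $h$. The bound on $\|h\|_a$ justifies these tests by truncation. Dividing by $W$ and using Eq. (15) proves the bound (16). ∎

## Appendix B: The linearised operator

We prove Lemma 3. Since $F$ is a Schwartz function with all exponential moments, integration by parts puts all its derivatives in every exponentially weighted $L^2$ space. In particular, $g$ and $b$ belong to the domain of $L$ in $X_0$.

*Reduction to the Airy operator.* Let $h$ and $G$ be isotropic. The density of $v'^2$ is $1/(4\rho|\mathbf c|)$ on its support. Thus, at speed $r$,

$$r|Q^+(h,G)(r)|\le C\iint\frac{|h||G_*|}{|\mathbf c|}\,\mathbf 1_{\{r\le v+v_*\}}.$$

The same holds for $Q^+(G,h)$, with $\mathbf c_*$ in place of $\mathbf c$. By Newton's shell theorem, the averages of $1/|\mathbf c|$ and $1/|\mathbf c_*|$ over the direction of $\mathbf v$ are at most $4/v$. Also

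$$\int_{v_*\ge r-v}|G_*|\le\min\{1,e^{-2(r-v)}\}\int|G|e^{2v}.$$

Identify $X$ with $L^2(0,\infty)$ through $\varphi(v)=ve^vh(v)$. Both gain operators are then dominated by a multiple of the kernel $e^{-|r-v|}$, and

$$\|Q^+(h,G)\|_X+\|Q^+(G,h)\|_X\le C\|h\|_X\int|G|e^{2v}. \tag{B1}$$

The operators $h\mapsto F\nu_h$ and $h\mapsto(\nu_F-v)h$ are also bounded. The Laplacian becomes $(\partial_v-1)^2$, with a Dirichlet condition at zero. Consequently, on $X$,

$$\mathcal A=H+\mathcal V,\qquad H=-\partial_v^2+v,\qquad \|\mathcal VH^{-1/2}\|<\infty.$$

The eigenvalues of $H$ are the absolute values of the zeros of the Airy function. Their counting function is $2x^{3/2}/(3\pi)+O(1)$.

*Part (i).* If the distance $d$ from $\lambda$ to $[0,\infty)$ exceeds a large multiple of $(1+|\lambda|)^{1/2}$, then $\|\mathcal V(H-\lambda)^{-1}\|\le1/2$. Hence $\|(\mathcal A-\lambda)^{-1}\|\le2/d$. This gives compactness of the resolvent, analyticity of the semigroup and the first assertion of (ii). Every left half-plane contains only finitely many eigenvalues, so (S) gives $\lambda_0>0$ and exponential decay on $X_0$.

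For the counting we use Keldysh's theorem [13,14]. If $H$ is positive and self-adjoint, its eigenvalue counting function is asymptotic to a multiple of a positive power, and $\mathcal VH^{-1}$ is compact, then the eigenvalues of $H+\mathcal V$ have the same asymptotic counting function, by modulus and with algebraic multiplicity. Here $\operatorname{Re}\lambda\sim|\lambda|$ along the spectrum, and restriction to $X_0$ removes one eigenvalue. This proves (i).

*Part (ii).* We use the artificial gap method of Markus and Matsaev [14]. Let $w=K\sqrt x$, with $K$ a large constant. Let $P$ be the spectral projection of $H$ on $[x-w,x+w]$, whose rank is $n=O(x)$.

The operator $H+2wP$ has no spectrum in $(x-w,x+w)$. In the strip $|\operatorname{Re}\lambda-x|\le w/2$, we therefore have

$$\|\mathcal V(H+2wP-\lambda)^{-1}\|\le C(K^{-1}+w^{-1/2})\le\tfrac12.$$

Thus $\mathcal G=(\mathcal A+2wP-\lambda)^{-1}$ has norm at most $2/\max\{w/2,|\operatorname{Im}\lambda|\}$. The $n\times n$ matrix $\mathcal T=2wP\mathcal GP$ has norm at most 8 in the strip, and at most $1/2$ if $|\operatorname{Im}\lambda|\ge8w$.

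It follows that $\mathcal D=\det(1-\mathcal T)$ satisfies $|\mathcal D|\le9^n$ in the strip and $|\mathcal D(x+8iw)|\ge2^{-n}$. Apply Cartan's minimum modulus estimate [15] in the variable $(\lambda-x)/w$, in which the geometry is fixed. It gives $|\mathcal D|\ge e^{-Cn}$ on the rectangle $|\operatorname{Re}\lambda-x|\le w/4$, $|\operatorname{Im}\lambda|\le8w$, outside discs whose diameters add up to less than $w/4$.

Some vertical line through the rectangle avoids these discs. On it, $\|(1-\mathcal T)^{-1}\|\le9^n/|\mathcal D|\le e^{Cx}$. The identity

$$(\mathcal A-\lambda)^{-1}=\mathcal G+2w\,\mathcal GP(1-\mathcal T)^{-1}P\mathcal G$$

proves (ii).

*Part (iii).* Let $h=e^{sL}b$ and $\omega=e_n(a[(1+v^2)^{3/4}-1])$. Then $\Delta\omega\le(9a^2v/4+C)\omega$. For $n\ge K$, Kato's inequality and Eqs. (5) and (9) give

$$\frac d{ds}\int|h|\omega\le\int|h|\left\{\left[\left(\frac{9a^2}4-1+\frac CK\right)v+C\right]\omega+C_K(1+v)\right\}.$$

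For $a<2/3$ and large $K$, the expression in braces is at most $C'-\omega$, uniformly in $n$. Moreover, $\|h\|_{L^1}\le C\|h\|_X\le Ce^{-cs}$. Finally, $\|b\|_a<\infty$, because $b=-Q(F,F)$ and $v'^{3/2}\le v^{3/2}+v_*^{3/2}$. Integrating and letting $n\to\infty$ proves (iii).

*Part (iv).* For constant driving, the solution is unique, smooth and rapidly decaying [2]. It is therefore isotropic, and by Eq. (9) it is continuous in $X$. The difference $h=f-F$ solves $\partial_sh=Lh+Q(h,h)$.

Equation (B1), the bound $|\nu_h|\le\int v|h|$ and Eq. (9) imply

$$\|Q(h,h)\|_X\le C\|h\|_X\int|h|e^{2v}\le C\|h\|_X\|h\|_{L^1}^{1/2}\le C\|h\|_X^{3/2},$$

uniformly for $\chi_{\rm i}\le2$. Since $\|h(0)\|_X\to0$ as $\chi_{\rm i}\to1$, Duhamel's formula and (i) give exponential decay in $X$ for $\chi_{\rm i}$ close to 1. For such $\chi_{\rm i}$, Eq. (9) also bounds $\|h\|_{a'}$ for some $a'>a$. Interpolation with the decay in $L^1$ proves (iv). ∎

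## Appendix C: Cancelling finitely many modes

We prove Lemma 4. The main step is an infinite-finite range inequality for exponential sums, of the kind studied in Ref. [16].

Let $\mathcal E$ be the span of the functions $s^je^{-\lambda s}$, where $\lambda\in\mathcal Z$ and $j\ge0$ is less than the multiplicity of $\lambda$. Give it the norm of $L^2(0,\infty)$. For $\psi\in\mathcal E$, let $\hat\psi$ be the Laplace transform.

With $\mathcal B$ as in Eq. (23), the rational function $\hat\psi/\mathcal B$ vanishes at infinity and has poles only in the right half-plane. Its $L^2$ norm on $\operatorname{Re}z=-x$ is therefore at most its norm on the imaginary axis, where $|\mathcal B|=1$. On the former line,

$$|\mathcal B|\le\prod_{\mathcal Z}\frac{\operatorname{Re}\lambda+x}{\operatorname{Re}\lambda-x}\le e^{x\Theta}.$$

Plancherel's theorem gives $\|e^{xs}\psi\|\le e^{x\Theta}\|\psi\|$. With $\epsilon=e^{-x(T-\Theta)}\le1/2$, it follows that

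$$\int_0^T|\psi|^2\ge\tfrac34\|\psi\|^2,\qquad \int_T^\infty|\psi|\le\frac\epsilon{\sqrt{2x}}\|\psi\|.$$

By the Riesz representation theorem, there is a real $U\in\mathcal E$ such that

$$\int_0^TU\psi=-\int_T^\infty\psi\quad\text{for all }\psi\in\mathcal E,\qquad \|U\|\le\frac{4\epsilon}{3\sqrt{2x}}.$$

The first relation says exactly that $\Phi(z)/z$ vanishes on $\mathcal Z$, with multiplicities.

For the uniform bound, consider the operator $\mathcal K=-d/ds$ on $\mathcal E$. The quadratic form of $\mathcal K+\mathcal K^*$ is $|\psi(0)|^2$, and its trace is $2\sum\operatorname{Re}\lambda$. Hence $|\psi(0)|^2\le2\|\psi\|^2\sum\operatorname{Re}\lambda$. The translations $\psi\mapsto\psi(\cdot+s)$, $s\ge0$, preserve $\mathcal E$ and do not increase the norm, so the same bound holds for $|\psi(s)|^2$. Applying it to $U$ completes the proof. ∎
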